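# Access Lower Bounds for Horn Query Evaluation with Fixed Pages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-at-a-time methods for Horn knowledge bases, such as query-subquery nets, use program transformation and flexible control to save accesses to secondary storage. We prove that for reachability these means save almost nothing when pages are *fixed*: tuples are assigned to pages before the instance is seen, and a page is charged for every tuple it may have to hold. For every $0<\varepsilon<1$ and all large $N$, we construct a graph with at most $N$ edges such that, with memory $M\le N^{1-\varepsilon}$ and at most $2^{N^{\varepsilon/2}}$ fixed pages, deriving that $t$ is reachable from $s$ takes more than $N^{1-\varepsilon}$ accesses on some subgraphs. This holds for every sound Horn program, with pages of any size, with unlimited inference in memory, and with control that knows the instance in advance. Tuple-at-a-time search needs only $O(N)$ accesses. The proof shows that any one schedule of at most $N^{2-\varepsilon}/M$ accesses succeeds on an exponentially small fraction of a family of paths. We also obtain a dichotomy for chain queries in the same model.

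## 1 Introduction

When a Horn knowledge base does not fit in main memory, the cost of a query is dominated by accesses to secondary storage. The theory of deductive databases offers three ways to lower this cost:

- process whole sets of tuples, so that one access serves many inferences
- rewrite the program, for example by magic sets [4] or tail recursion elimination [21]
- choose the order of operations according to the data.

The query-subquery nets of Nguyen and Cao [18] bring these together. A program is compiled into a net of set operations that may be fired in any order without endangering correctness, and the control strategy is used to reduce the number of accesses. Vieille [26] had argued instead for making one inference at a time. This work asks how much the best net and the best strategy can gain over tuple-at-a-time search.

The known lower bounds on accesses restrict the inferences that may be used. Hong and Kung [15] fix the computation graph. Ullman and Yannakakis [25] consider algorithms for the full transitive closure that build paths only by concatenation. Nodine, Goodrich and Vitter [19] allow replicated pages, but the algorithm must follow a path vertex by vertex. Similarly, the bounds on the length of schedules due to Eppstein [9], Atalig et al. [3] and Frisk et al. [13] concern relaxation algorithms.

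Lower bounds for monotone circuits do apply to all rewritings. Karchmer and Wigderson [16] proved that $s$–$t$ connectivity needs depth $\Omega(\log^2 N)$, and Fan, Koutris and Roy [11] transferred this to classes of Datalog programs. Bernstein et al. [5] recently proved a polynomial depth bound for monotone circuits of nearly optimal size computing certain Boolean linear maps. A circuit, however, is a single schedule. These results cover neither a strategy that chooses its accesses from the data nor a memory in which a large part of the recursion is solved for free.

**Example 1.1.** Consider the program
$$reach(s)\leftarrow\qquad reach(y)\leftarrow reach(x),e(x,y)\qquad goal\leftarrow reach(t)$$
on a graph with $N$ edges, and let the memory hold $N^{0.9}$ tuples. Tuple-at-a-time search makes $O(N)$ accesses. With large pages, a pass over the whole relation $e$ takes about $N^{0.1}$ accesses. A budget of $N^{0.99}$ accesses therefore pays for about $N^{0.89}$ passes, during which a rewritten program could compute shortcuts or any other positively defined auxiliary relations. We show that, with polynomially many fixed pages, this budget is not enough. ◁

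In this paper we prove that reachability in subgraphs of a suitable graph $G$ with at most $N$ edges needs more than $N^{1-\varepsilon}$ accesses, if the memory holds at most $N^{1-\varepsilon}$ tuples and there are at most $2^{N^{\varepsilon/2}}$ fixed pages (Theorem 6.1). The bound has the following scope:

- the program may be any sound Horn program, even an infinite one designed for $G$
- pages may overlap, and loading a page costs one access whatever its size
- all logical consequences among the tuples in memory are obtained for free
- the control strategy may know the instance and have unlimited computing power.

The assumption of fixed pages is a real restriction. The layout may depend on $G$ and on the program, as with hash or range partitioning dimensioned for $G$. It may not depend on the subgraph being queried, and a page is charged for all of its tuples that are derivable from $G$. Algorithms that repack the tuples actually present are not covered. Such algorithms solve undirected connectivity [8] and directed reachability [6] with $(N/b)\log^{O(1)}N$ transfers of blocks of size $b$ in the model of [1]. Our theorem shows that rewriting and control cannot reproduce this saving on fixed pages.

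The proof uses Razborov's approximation method [20], with the probabilistic closure of Rossman [22] and the paths and cuts of [16] as test inputs. Robust sunflowers and spread distributions have been used for monotone circuits before [7, 23]. We also borrow a conditioning step from [14], and the idea of counting the paths served by a schedule from work on relaxation [9, 13]. The main new step is Lemma 5.1. It shows that a derived tuple is unlikely to make progress on *any* of the many segments of a random path, with a bound that does not grow with the number of segments. This yields a success probability small enough for a union bound over all decisions of a strategy.

Section 2 collects notation and two facts about colorings. Section 3 defines the model and the hard instances. Section 4 constructs approximations and proves their soundness and completeness, and Section 5 bounds the number of accepted paths. The lower bound is derived in Section 6 and extended to chain queries in Section 7. Section 8 gives matching strategies, and Section 9 concludes.

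## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. All intervals are intervals of integers.

### 2.1 Horn Programs over a Graph

A *program* is a possibly infinite set of ground definite clauses. A program with variables and function symbols stands for the set of its ground instances.

Let $G$ be a directed graph with distinguished vertices $s$ and $t$. We identify its edges with extensional atoms, and call any $I\subseteq E(G)$ an *instance*. The atom $goal$ is intensional. A program $P$ is *sound on $G$* if $P\cup I\models goal$ holds only when $s$ and $t$ are connected in $I$, ignoring directions. Programs for directed reachability and for undirected connectivity are both sound in this sense.

An atom $A$ is *relevant* if $P\cup E(G)\models A$. Every atom derivable from some instance is relevant.

### 2.2 Partial Colorings

A *partial coloring* of a finite set $V$ is a set $\rho\subseteq V\times\{0,1\}$ with at most one pair for each vertex. A *coloring* has exactly one pair for each vertex. In probabilities, $c$ denotes a uniformly random coloring.

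Let $F$ be a set of partial colorings. A set of pairs *satisfies* $F$ if it contains a member of $F$. By $\mathrm{vert}(F)$ we denote the set of vertices colored by members of $F$.

A random set $\sigma$ is *$\theta$-spread* if $\Pr[S\subseteq\sigma]\le\theta^{|S|}$ for every set $S$. We use the following result of [2, 12], in the form given in [17, Theorem 1.2].

**Theorem 2.1 (Spread Lemma).** *There is a constant $C$ with the following property. Let $\sigma$ be a $\theta$-spread random subset of a finite set, always of size at most $m$, where $m\ge2$. Select each element independently with probability $\pi\ge C\theta\log m$. Then the selected set contains a possible value of $\sigma$ with probability at least $0.9$.* ◁

**Lemma 2.2.** *Let $\sigma$ be a $\theta$-spread random partial coloring of at most $m$ vertices, where $m\geq 2$. The probability that $c$ contains no possible value of $\sigma$ is at most $10^{-j}$, where $j=\lfloor 1/(2C\theta\log m)\rfloor$.*

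*Proof.* First select each pair in $V\times\{0,1\}$ independently with probability $1/2$. This selection can be coupled to contain $j$ independent selections of rate $C\theta\log m$, so it fails with probability at most $10^{-j}$.

Now replace, one vertex $v$ at a time, the two independent choices at $v$ by one uniform color. Fix the choices at the other vertices. No value of $\sigma$ uses both colors of $v$. Hence either success is certain, or it occurs exactly when a color from some fixed set is chosen at $v$. If that set has $0$, $1$ or $2$ elements, the probability of success changes from $0$, $1/2$, $3/4$ to $0$, $1/2$, $1$, respectively. ◁

The next lemma adapts the closure of [22] to colorings. Its counting step is that of Erdős and Rado [10].

**Lemma 2.3.** *Let $k\ge1$, $0<\delta<1$ and $p=\lceil 2^k\ln(1/\delta)\rceil$. Call a partial coloring of size at most $k$ a* term*. For every set $Z$ of colorings of $V$ there is a set $F$ of terms such that:*

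*(a) $|\mathrm{vert}(F)|\le k(2pk)^k$;*

*(b) $\Pr[c\in Z\text{ and }c\text{ satisfies }F]\le\delta(2|V|+1)^k$;*

*(c) every term $\rho$ with $\Pr[c\in Z\mid\rho\subseteq c]\le\delta$ satisfies $F$.*

*Proof.* Start with $Z'=Z$. While some term $\rho$ has $0<\Pr[c\in Z'\mid\rho\subseteq c]\le\delta$, remove all extensions of $\rho$ from $Z'$. Each of the at most $(2|V|+1)^k$ terms is used at most once, and removes measure at most $\delta$. Call a term *safe* if it has no extension in the final $Z'$. Let $F$ be the set of minimal safe terms. Then (b) and (c) hold.

Suppose $p$ members of $F$ properly extend a term $\rho$ and have pairwise disjoint domains outside that of $\rho$. Then $\Pr[c\in Z'\mid\rho\subseteq c]\le(1-2^{-k})^p\le\delta$. So $\rho$ is safe, contrary to minimality.

We show by downward induction on $|\rho|$ that at most $(2pk)^{k-|\rho|}$ members of $F$ extend a term $\rho$. This is clear if $|\rho|=k$ or $\rho\in F$. Otherwise take a maximal family of members that extend $\rho$ and have pairwise disjoint domains outside that of $\rho$. They color fewer than $pk$ additional vertices, and every member extending $\rho$ colors one of these. Apply the induction hypothesis to the at most $2pk$ corresponding extensions of $\rho$ by one pair. Taking $\rho=\emptyset$ gives (a). ◁

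## 3 Paged Nets

A *paged net* over $G$ is a triple $(P,\mathcal L,M)$ such that:

- $P$ is a program
- $\mathcal L$, the *layout*, is a finite family of sets of atoms, called *pages*
- $M$ is a positive integer, the *memory size*.

The *size* of a page is the number of relevant atoms in it. The net is *sound* if $P$ is sound on $G$.

A *schedule with $R$ accesses* is a sequence $S_1,\dots,S_R$ of sets of pages, each of total size at most $M$, such that $|S_j\setminus S_{j-1}|\le1$, where $S_0=\emptyset$. Let $X_j$ be the union of the pages in $S_j$. On an instance $I$, the schedule computes
$$K_0=I,\qquad K_j=K_{j-1}\cup\{A\in X_j: P\cup(K_{j-1}\cap X_j)\models A\}.$$
It *succeeds on $I$* if $goal\in K_R$. Writing pages back, and updating the other copies of an atom, cost nothing.

A *control strategy* is an arbitrary function from instances to schedules.

**Example 3.1.** Take a query-subquery net [18] for a reachability program. Regard each statement "this tuple or subquery, up to renaming, reaches this node" as an atom. Regard each way of producing such an item from others as a clause. The soundness proof in [18] depends only on how items are produced, so this program is sound. Deleting subsumed or processed items, or imposing a term-depth bound, only removes inferences. Our lower bounds thus apply to every implementation that keeps these items on fixed pages. ◁

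### 3.1 Schedules as Circuits

A *circuit* has one *input wire* for each edge of $G$, followed by a sequence of *steps*. A step reads some earlier wires and creates one or more new wires. Each new wire is an arbitrary monotone Boolean function, possibly constant, of the wires read. One non-input wire is the *output*.

The *width* is the largest number of wires read by a step. The *volume* is the number of non-input wires. The circuit is *sound* if it outputs $0$ whenever $s$ and $t$ are disconnected, ignoring directions.

**Lemma 3.2.** *Suppose a schedule of a sound paged net has $R$ accesses and succeeds on some instance. Then a sound circuit of width at most $M$ and volume at most $RM$ accepts exactly the instances on which it succeeds.*

*Proof.* Step $j$ creates a wire for the statement $A\in K_j$, for each relevant $A\in X_j$. It reads the latest wire of each of these atoms that already has one; the others are not in $K_{j-1}$. Omit steps that create no wires. Logical consequence is monotone, and $P\cup I$ entails every atom of $K_j$. The last wire for $goal$ is the output. ◁

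### 3.2 The Hard Instances

Fix an integer $w\ge2$, let $d$ be large, and put
$$\ell=(8w+1)w,\qquad n=d^{w-1}.$$
Asymptotic notation in Sections 3–5 refers to $d\to\infty$ with $w$ fixed.

The graph $G_{w,d}$ has *hubs* $h_0=s,h_1,\dots,h_n=t$. For each $1\le r<\ell$, it has a *layer* $\{r\}\times[d]^w$ of *inner vertices*. We call the elements of $[n]$ *segments*.

Enumerate $[d]^{w-1}$ as $\alpha_1,\dots,\alpha_n$. Each string $\beta=\alpha_a u\alpha_a$ with $u\in[d]^{\ell-w}$ defines a *route* $x^a$ of segment $a$:
$$x^a_0=h_{a-1},\qquad x^a_r=(r,\beta_r\cdots\beta_{r+w-1})\quad(1\le r<\ell),\qquad x^a_\ell=h_a.$$
Its $r$-th edge leads from $x^a_{r-1}$ to $x^a_r$. The edges of $G_{w,d}$ are those of all routes. There are at most $\ell d^{w+1}$ of them. Note that all segments share the same layers.

A *system* $x=(x^1,\dots,x^n)$ assigns a route to every segment. It is *simple* if no two routes share an inner vertex. We identify a simple system with the $s$–$t$ path that it forms.

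A *partial system* $y$ assigns routes to $|y|$ of the segments. Let $\mu$ be the uniform distribution on systems, and let $\mu(y)$ be the probability of extending $y$.

**Lemma 3.3.** *Under $\mu$:*

*(a) $\sum_a\Pr[v\text{ lies on }x^a]=1/d$ for every inner vertex $v$;*

*(b) if $w\le q\le\ell-w$, then $x^a_q$ is uniform in its layer and independent of the tuple of all $x^a_r$ with $|r-q|\ge w$;*

*(c) a system is simple with probability at least $(1-\ell/d)^n$.*

*Proof.* Fix a layer. Its window of $w$ positions in $\beta$ meets at most one copy of $\alpha_a$, say in $j\le w-1$ positions. A vertex of the layer is compatible with $d^{w-1-j}$ segments, and lies on the route of each with probability $d^{-(w-j)}$. This gives (a).

For (b), the window of layer $q$ lies inside $u$ and is disjoint from the other windows mentioned.

For (c), choose the routes one after another. In the fixed layer, $x^a$ can meet only the routes of segments that agree with $\alpha_a$ in the $j$ positions. There are at most $d^{w-1-j}$ of these, and each is met with probability $d^{-(w-j)}$. Summing over layers, $x^a$ meets an earlier route in an inner vertex with probability at most $\ell/d$. ◁

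## 4 Soundness and Completeness of Approximations

In this section and the next, fix a sound circuit over $G_{w,d}$ of width at most $n$ and volume $W\le n^2$. Let $\mathcal X$ be the set of simple systems that it accepts. We assume
$$\mu(\mathcal X)\ge2^{-n/2},\tag{1}$$
and will reach a contradiction for large $d$.

Choose a largest partial system $y_0$ with $\mu(\mathcal X\mid y_0)\ge2^{|y_0|}\mu(\mathcal X)$. The empty system qualifies, and (1) gives $|y_0|\le n/2$. Call a segment *free* if $y_0$ does not assign it.

Let $\nu$ be $\mu$ conditioned on $\mathcal X$ and on extending $y_0$. By the choice of $y_0$, every partial system $y$ on free segments satisfies
$$\nu(y)=\frac{\mu(\mathcal X\mid y_0\cup y)}{\mu(\mathcal X\mid y_0)}\,\mu(y)\le2^{|y|}\mu(y).\tag{2}$$
From now on $x$ ranges over the support of $\nu$.

Let $V$ be the set of inner vertices not on the routes of $y_0$. It contains the inner vertices of all free routes of $x$. For a free segment $i$, color the vertices outside $V$ as follows. The hubs $h_0,\dots,h_{i-1}$ and the routes of $y_0$ before segment $i$ get color $1$, and the rest get color $0$. We call these the *$i$-colors*. We use two kinds of test objects:

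- For a coloring $c$ of $V$, the instance $I_{i,c}$ consists of the edges whose ends have equal colors under $c$ and the $i$-colors. Since $s$ and $t$ have different colors, the circuit rejects it.
- For $r\in[\ell]$, the *cut* $\kappa_{i,r}=\kappa_{i,r}(x)$ is a partial coloring of $V$. It colors the inner vertices of all free routes of $x$. Those before the $r$-th edge of $x^i$ along the path get $1$, and those after it get $0$.

Put
$$k=8w\ell,\qquad\delta=e^{-(\ln d)^2},\qquad\theta=(2/d)^{1/(2\ell)}.$$
Let $\Lambda$ be the bound in Lemma 2.3(a). Then $\Lambda=(\log d)^{O(1)}$.

For each wire $A$ and free segment $i$, we define a set $F_{A,i}$ of terms.

- If $A$ is an input wire, then $F_{A,i}$ consists of the ways of coloring those ends of its edge that lie in $V$ so that, together with the $i$-colors, both ends have the same color.
- Suppose $A=\Phi(A_1,\dots,A_m)$. For a partial coloring $\rho$, let $f_{A,i}(\rho)=\Phi(b_1,\dots,b_m)$, where $b_j=1$ iff $\rho$ satisfies $F_{A_j,i}$. Let $F_{A,i}$ be given by Lemma 2.3 for $Z=\{c:f_{A,i}(c)=0\}$.

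The function $f_{A,i}$ is monotone under extension of $\rho$. The sets $F_{A,i}$ do not depend on $x$, and $|\mathrm{vert}(F_{A,i})|\le\Lambda$.

**Lemma 4.1 (Soundness).** *If $A$ is the output wire, then $F_{A,i}=\emptyset$ for every free $i$.*

*Proof.* Fix $i$. By Lemma 2.3(b), outside an event of probability at most $W\delta(2|V|+1)^k<2^{-k}$, we have $f_{A',i}(c)=1$ for every non-input wire $A'$ such that $c$ satisfies $F_{A',i}$. For such $c$, induction over the wires shows that if $c$ satisfies $F_{A',i}$ then $A'$ is true on $I_{i,c}$. The output is false on $I_{i,c}$, so $c$ satisfies $F_{A,i}$ with probability less than $2^{-k}$. A single term would already be satisfied with probability at least $2^{-k}$. ◁

**Lemma 4.2 (Completeness).** *Let $A$ be a non-input wire, $i$ a free segment and $r\in[\ell]$. The $\nu$-probability that $f_{A,i}(\kappa_{i,r})=1$ but $\kappa_{i,r}$ does not satisfy $F_{A,i}$ is at most $\theta^k=(2/d)^{4w}$.*

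*Proof.* Write $\kappa=\kappa_{i,r}$. Any partial coloring $\rho$ has some number $j\ge|\rho|/\ell$ of vertices in one layer. If $\rho\subseteq\kappa$, these lie on $j$ different free routes. By (2) and Lemma 3.3(a),
$$\Pr[\rho\subseteq\kappa]\le(2/d)^j\le\theta^{2|\rho|}.$$

Let $\mathcal E$ be the event in the statement, and suppose $\Pr[\mathcal E]>\theta^k$. Choose a maximal $\rho$ with $\Pr[\rho\subseteq\kappa\mid\mathcal E]\ge\theta^{|\rho|}$. Then $\theta^{|\rho|+k}<\theta^{2|\rho|}$, so $|\rho|<k$.

By maximality, conditioned on $\mathcal E$ and $\rho\subseteq\kappa$, the set $\kappa\setminus\rho$ is $\theta$-spread. Apply Lemma 2.2 to the vertices not colored by $\rho$, with $m=\ell d^w$. Except with probability $10^{-d^{\Omega(1)}}\le\delta$, a uniform coloring $c\supseteq\rho$ contains a value that $\kappa$ takes on $\mathcal E$. In that case $f_{A,i}(c)=1$.

Thus $\rho$ satisfies $F_{A,i}$, by Lemma 2.3(c). But $\rho\subseteq\kappa$ for some outcome in $\mathcal E$, and this $\kappa$ does not satisfy $F_{A,i}$. This is a contradiction. ◁

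Call $x$ *regular* if the following conditions hold for every free $i$:

- **(R1)** For all non-input wires $A$ and all $r$, if $f_{A,i}(\kappa_{i,r})=1$ then $\kappa_{i,r}$ satisfies $F_{A,i}$.
- **(R2)** For each step, let $Y$ be the union of the sets $\mathrm{vert}(F_{A',i})$ over the wires $A'$ that it reads. There are no $4w$ positions $q\in[w,\ell-w]$, at pairwise distance at least $w$, with $x^i_q\in Y$.

**Lemma 4.3.** *Under $\nu$, the system $x$ is regular with probability $1-o(1)$.*

*Proof.* We have $Wn\le d^{3w}$. By Lemma 4.2, (R1) fails with probability at most $Wn\ell(2/d)^{4w}=o(1)$.

There are at most $W$ steps, and each has $|Y|\le n\Lambda=d^w\Lambda/d$. By (2) and Lemma 3.3(b), (R2) fails with probability at most $2Wn\,\ell^{4w}(\Lambda/d)^{4w}=o(1)$. ◁

To measure what a wire has established about the route $x^i$, let
$$D_{A,i}=\{r\in[\ell]:\kappa_{i,r}\text{ does not satisfy }F_{A,i}\}.$$
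This set depends on $x$. We say that $A$ *spans* $i$ if $D_{A,i}$ contains $w$ consecutive integers, and that $A$ *fills* $i$ if $D_{A,i}\supseteq[w,\ell-w+1]$.

For $1\le q<\ell$, the cuts $\kappa_{i,q}$ and $\kappa_{i,q+1}$ differ only at $x^i_q$. Therefore
$$\text{if exactly one of }q,\ q+1\text{ is in }D_{A,i},\text{ then }x^i_q\in\mathrm{vert}(F_{A,i}).\tag{3}$$

**Lemma 4.4.** *Let $x$ be regular, let $i$ be free, and let the wire $A$ be true on $x$.*

*(a) If $A$ is an input wire, then it does not span $i$.*

*(b) Suppose $A$ is created by a step, and no wire read by that step both is true on $x$ and spans $i$. Then $A$ does not fill $i$.*

*Proof.* (a) Under $\kappa_{i,r}$ and the $i$-colors, the only edge of $x$ with differently colored ends is the $r$-th edge of $x^i$. Hence $|D_{A,i}|\le1<w$.

(b) Suppose $r\notin D_{A',i}$ for every true wire $A'$ read by the step. Then $f_{A,i}(\kappa_{i,r})=1$ by monotonicity, and $r\notin D_{A,i}$ by (R1). So these sets $D_{A',i}$ cover $D_{A,i}$.

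Assume that $A$ fills $i$. For each $j\in[4w]$, the number $(2j-1)w$ lies in one of the sets $D_{A',i}$. As $A'$ does not span $i$, some $q_j\in[(2j-1)w,\,2jw-2]$ belongs to $D_{A',i}$ while $q_j+1$ does not. By (3), $x^i_{q_j}\in\mathrm{vert}(F_{A',i})$. The positions $q_1,\dots,q_{4w}$ contradict (R2). ◁

## 5 Counting the Accepted Paths

By Lemmas 4.1 and 4.4, on a regular path every free segment is spanned by some true wire. For one given segment, (3) suggests that a wire does this with probability about $\Lambda/d^w$. Summing over the segments would lose a factor of $n$. The next lemma avoids this loss.

Given a partial system $y$ on free segments, call a free segment *open* if $y$ does not assign it.

**Lemma 5.1.** *There is $\eta=(\log d)^{O(1)}/d^w$ with the following property. For every wire $A$ and partial system $y$ on free segments, there is a set $\mathcal C(A,y)$ of partial systems on open segments such that:*

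*(a) $1\le|z|\le w$ for all $z\in\mathcal C(A,y)$, and $\sum_{z\in\mathcal C(A,y)}\mu(z)\le\eta$;*

*(b) if $x$ extends $y$, and $A$ spans some open segment but fills none, then $x$ extends a member of $\mathcal C(A,y)$.*

*Proof.* Suppose $x$ is as in (b), and $A$ spans the open segment $a$. Let $[r_1,r_2]$ be a maximal interval in $D_{A,a}$ with at least $w$ elements. Since $A$ does not fill $a$, either $r_2\le\ell-w$ or $r_1\ge w+1$. Take $q=r_2$ in the first case and $q=r_1-1$ in the second. By (3),
$$w\le q\le\ell-w,\qquad x^a_q\in\mathrm{vert}(F_{A,a}).\tag{4}$$
Moreover, $q-w+1\in D_{A,a}$ in the first case, and $q+w\in D_{A,a}$ in the second.

We construct a set that handles the first case. The argument uses only the form of the cuts, the bound $\Lambda$, and Lemma 3.3(a,b). These are preserved by reversing the order of segments and layers and exchanging the colors. The mirror construction therefore handles the second case, and $\mathcal C(A,y)$ is the union of the two sets.

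*A search tree.* The tree depends on $A$ and $y$, but not on $x$. Its nodes are labeled by pairs $(z,U)$, where $z$ is a partial system on open segments and $U\subseteq V$. The root is $(\emptyset,\emptyset)$.

For an open segment $i$ not assigned by $z$, let $\lambda_i(z,U)$ be the set of pairs that give:

- color $1$ to the inner vertices on the routes of $y\cup z$ before segment $i$
- color $0$ to the inner vertices on the routes of $y\cup z$ after segment $i$
- color $0$ to the vertices of $U$.

Let $\mathrm{next}(z,U)$ be the least such $i$ for which $\lambda_i(z,U)$ does not satisfy $F_{A,i}$. A node is *active* if $|z|<w$ and $i=\mathrm{next}(z,U)$ exists. Only active nodes have children. For each $v\in\mathrm{vert}(F_{A,i})$, these are:

- $(z,U\cup\{v\})$, provided $v\notin U$ and $|U|<\ell$
- $(z',U)$, for every $z'$ obtained from $z$ by assigning a route through $v$ to one more open segment.

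Give the node $(z,U)$ weight $\mu(z)$. Its children of the first kind have total weight at most $\Lambda\mu(z)$. By Lemma 3.3(a), those of the second kind have total weight at most $(\Lambda/d)\mu(z)$. So the nodes with $|z|=j$ and $|U|=u$ have total weight at most
$$\binom{j+u}{u}\Lambda^u(\Lambda/d)^j\le(2\Lambda)^{j+u}d^{-j}.$$
Put $\Gamma=(\ell+1)(2\Lambda)^{w+\ell}$. The nodes with $|z|=j$ have total weight at most $\Gamma d^{-j}$, and the whole tree has weight at most $2\Gamma$.

*The set.* It has three kinds of members.

1. The system $z$, for each node with $|z|=w$.
2. For each active node with $i=\mathrm{next}(z,U)$, every extension of $z$ by a route of $i$ that meets $\mathrm{vert}(F_{A,i})$ in some layer $q'\in[w,\ell-w]$.
3. For each active node with $i=\mathrm{next}(z,U)$, every extension of $z$ by a route of one more open segment $b$ such that, for some $q'\in[w,\ell-w]$, the route meets $\mathrm{vert}(F_{A,b})$ in layer $q'$ and meets $\mathrm{vert}(F_{A,i})$ in a layer at most $q'-w$.

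The first kind has total measure at most $\Gamma d^{-w}$. By Lemma 3.3(b), the second has total measure at most $2\Gamma\ell\Lambda d^{-w}$.

For the third kind, fix the node, the layer $q'$, and a vertex $v\in\mathrm{vert}(F_{A,i})$ in a layer at most $q'-w$. By Lemma 3.3(a,b), the added routes have total measure at most
$$\sum_b\mu(v\text{ lies on }x^b)\,\Lambda d^{-w}\le\Lambda d^{-w-1}.$$
So the third kind has total measure at most $2\Gamma\ell\Lambda^2d^{-w-1}$. Including the mirror construction, (a) holds with $\eta=10\Gamma\ell\Lambda^2d^{-w}$.

*Proof of (b).* Let $x$, $a$ and $q$ be as in the first case. We descend from the root, keeping the following invariant: $x$ extends $z$, the segment $a$ is not assigned by $z$, and
$$U\subseteq\{x^a_r:q-w<r<\ell\}.$$

If $|z|=w$, we have a member of the first kind. Otherwise, the invariant gives $\lambda_a(z,U)\subseteq\kappa_{a,q-w+1}$. This cut does not satisfy $F_{A,a}$. Hence $i=\mathrm{next}(z,U)$ exists and $i\le a$. If $i=a$, then by (4), adding $x^a$ to $z$ gives a member of the second kind.

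Suppose $i<a$. Since $A$ does not fill $i$, some cut $\kappa_{i,r}$ contains a term $\tau\in F_{A,i}$. This cut colors the inner vertices of $x^a$ with $0$, so it also contains $\lambda_i(z,U)$. But $\tau\not\subseteq\lambda_i(z,U)$. Thus $\tau$ colors a vertex $v$ that $\lambda_i(z,U)$ does not color. It follows that $v\notin U$, and that $v$ lies on $x^b$ for an open segment $b$ not assigned by $z$.

- If $b\ne a$, move to the child that adds $x^b$ to $z$.
- If $b=a$ and the layer of $v$ is greater than $q-w$, move to the child that adds $v$ to $U$.
- Otherwise, by (4), adding $x^a$ to $z$ gives a member of the third kind.

Both moves preserve the invariant. The tree is finite, so the descent ends with a member that $x$ extends. ◁

**Theorem 5.2.** *Fix $w\ge2$, let $d$ be sufficiently large, and let $n=d^{w-1}$. Every sound circuit over $G_{w,d}$ of width at most $n$ and volume at most $n^2$ accepts at most a fraction $2^{-n/3}$ of the simple systems.*

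*Proof.* Assume (1), and let $x$ be regular. Go through the non-input wires in order of creation, maintaining a partial system $y$ on free segments that $x$ extends. Initially $y$ is empty. The invariant is that no input wire or processed wire both is true on $x$ and spans an open segment. It holds initially by Lemma 4.4(a).

Wires false on $x$ need no action. A wire $A$ true on $x$ fills no open segment, by the invariant and Lemma 4.4(b). As long as $A$ spans an open segment, use Lemma 5.1 to choose $z\in\mathcal C(A,y)$ that $x$ extends, record $(A,z)$, and add $z$ to $y$. Each repetition closes at least one segment, so this ends and restores the invariant.

The output wire is true on $x$, and by Lemma 4.1 it fills every free segment. So no segment is open when it is reached. There are at least $n/2$ free segments, and a record closes at most $w$ of them. Hence there are at least $T=\lceil n/(2w)\rceil$ records.

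Thus every regular $x$ extends some $z_1\cup\dots\cup z_T$ with
$$z_j\in\mathcal C(A_j,\,z_1\cup\dots\cup z_{j-1}),$$
where $A_1,\dots,A_T$ is a nondecreasing sequence of non-input wires. There are $\binom{W+T-1}{T}$ such sequences. The $z_j$ assign disjoint sets of segments, so (2) gives $\nu(z_1\cup\dots\cup z_T)\le\prod_j2^w\mu(z_j)$. Summing over $z_T,\dots,z_1$ in this order yields
$$\nu(x\text{ is regular})\le\binom{W+T-1}{T}(2^w\eta)^T\le\bigl(e(2wn+1)2^w\eta\bigr)^T.$$
Since $n\eta=(\log d)^{O(1)}/d$, the right side tends to $0$. This contradicts Lemma 4.3. All estimates are uniform in the circuit.

Therefore $\mu(\mathcal X)<2^{-n/2}$. By Lemma 3.3(c), the simple systems have measure at least $2^{-n/6}$ for large $d$, and the claim follows. ◁

## 6 Access Complexity

**Theorem 6.1.** *Let $0<\varepsilon<1$ and let $N$ be sufficiently large. There are a graph $G$ with at most $N$ edges and a nonempty set $\mathcal P$ of $s$–$t$ paths in $G$ such that the following holds for every sound paged net $(P,\mathcal L,M)$ over $G$ with $M\le N^{1-\varepsilon}$.*

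*(a) A schedule with at most $N^{2-\varepsilon}/M$ accesses succeeds on at most a fraction $2^{-N^{1-\varepsilon}}$ of $\mathcal P$.*

*(b) Suppose $|\mathcal L|\le2^{N^{\varepsilon/2}}$. Then for all but a fraction $2^{-N^{1-\varepsilon}}$ of the paths in $\mathcal P$, every schedule that succeeds on the path has more than $N^{1-\varepsilon}$ accesses.*

*Proof.* Choose $w$ with $2/(w+1)<\varepsilon/4$, and let $d=\lfloor(N/\ell)^{1/(w+1)}\rfloor$. Let $G=G_{w,d}$, and let $\mathcal P$ be the set of simple systems. For large $N$,
$$n\ge N^{1-\varepsilon/4}.\tag{5}$$

In (a), we have $M\le n$ and $RM\le n^2$. By Lemma 3.2 and Theorem 5.2, the schedule succeeds on at most a fraction $2^{-n/3}\le2^{-N^{1-\varepsilon}}$ of $\mathcal P$.

For (b), let $R=\lfloor N^{1-\varepsilon}\rfloor$. A shorter schedule can be padded to $R$ accesses. A schedule is determined by the page, if any, loaded at each step, and by how long that page then stays in memory. The number of schedules is therefore at most
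$$\bigl((|\mathcal L|+1)R\bigr)^R=2^{O(N^{1-\varepsilon/2})}\le2^{n/12}.$$
Since $RM\le n^2$, each succeeds on at most a fraction $2^{-n/3}$ of $\mathcal P$. Together they succeed on at most a fraction $2^{-n/4}\le2^{-N^{1-\varepsilon}}$. ◁

Part (b) bounds the best schedule for each path. It thus applies to every control strategy, including randomized ones and those that stop at the first answer.

The same count allows a strategy to choose the net as well, from a list of $2^{N^{1-\varepsilon}}$ nets that satisfy the hypotheses. So choosing among such plans by cardinalities or other short statistics does not help.

## 7 Chain Queries

A chain query asks whether an edge-labeled graph has a walk from $s$ to $t$ whose label belongs to a fixed context-free language $L$. These are the queries of chain Datalog programs with both arguments bound [24]. Paged nets over a labeled graph $H$ are defined as before. A net is *correct* if its program derives $goal$ from exactly those subgraphs of $H$ that satisfy the query.

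**Corollary 7.1.** *Fix a context-free language $L$ and $0<\varepsilon<1$. Let $N$ be sufficiently large, and let $3\le M\le N^{1-\varepsilon}$.*

*(a) If $L$ is finite, then every $H$ with at most $N$ edges has a correct paged net with memory $M$ and $O(N/M)$ pages, in which one schedule with $O(N/M)$ accesses succeeds on all positive instances.*

*(b) If $L$ is infinite, then there is an $H$ with at most $N$ edges such that every correct paged net with memory $M$ and at most $2^{N^{\varepsilon/2}}$ pages needs more than $N^{1-\varepsilon}$ accesses on some positive instance.*

*Proof.* (a) Use an atom $p_u(v)$ for each vertex $v$ and each prefix $u$ of a word of $L$. List the following clauses in order:

- the fact $p_u(s)$ for the empty word $u$
- $p_{u\sigma}(v')\leftarrow p_u(v),\sigma(v,v')$ for each prefix $u\sigma$ and each edge $\sigma(v,v')$, by increasing $|u|$
- $goal\leftarrow p_u(t)$ for each $u\in L$.

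There are $O(N)$ clauses. Cut the list into groups of $\lfloor M/3\rfloor$ clauses, let the atoms of each group form a page, and load the pages in order.

(b) By the pumping lemma, there are words with $u_1u_2^ju_3u_4^ju_5\in L$ for all $j\geq 0$. We may assume that $u_2$ is nonempty: otherwise use $u_1u_3$, $u_4$, two empty words and $u_5$.

Build $H$ from $G_{w,d}$ by replacing each edge with a path labeled $u_2$. Add a path labeled $u_1$ from the new source to $s$. At $t$ attach a path labeled $u_3$. At its end attach a cycle labeled $u_4$ and a path labeled $u_5$ to the new target. Empty words contribute no edges. Decreasing $d$ by a constant factor makes $H$ have at most $N$ edges and preserves (5).

Identify each edge of $G_{w,d}$ with the first edge of its replacement. Regard all other edges of $H$ as always present, and add them to the program as facts. This leaves page sizes unchanged and can only help a schedule. A correct program becomes sound on $G_{w,d}$, and every simple system gives a positive instance. The proof of Theorem 6.1(b) now applies. ◁

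## 8 Control Strategies

Three elementary strategies show that the exponents in Theorem 6.1 are optimal up to $\varepsilon$. Ground the program of Example 1.1 over the edges of $G$. This gives at most $N+2$ clauses, each with at most three atoms.

**Evaluation in memory.** If $M\ge3(N+2)$, one page holds everything and one access suffices.

**Breadth-first evaluation.** For $3\le M\le N$, form $O(N/M)$ pages from groups of $\lfloor M/3\rfloor$ clauses, and pass through all pages $N+2$ times. This single schedule has $O(N^2/M)$ accesses and succeeds whenever $t$ is reachable from $s$. It matches part (a).

**Depth-first evaluation.** Give each clause its own page, and load the page of an edge once, after its tail has been reached. This needs memory $3$ and at most $N+2$ accesses. It matches part (b).

Up to factors $N^{\varepsilon}$, every evaluator for $G$ with fixed pages pays the price of one of these three. It keeps as many tuples in memory as $G$ has edges, or makes $N^2/M$ accesses, or chooses among so many schedules that it takes about one bit of decision per edge.

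## 9 Conclusions

We have determined, up to a factor $N^{\varepsilon}$, the worst-case number of accesses needed for reachability by Horn evaluation with fixed pages. If the memory is at most $N^{1-\varepsilon}$ and there are at most $2^{N^{\varepsilon/2}}$ pages, no rewriting, page size or control strategy improves on tuple-at-a-time search by more than a factor $O(N^{\varepsilon})$. Among chain queries, the same lower bound holds for all infinite languages, while finite languages get the full benefit of large pages.

For query-subquery nets, this means that a polynomial worst-case saving on sparse graphs requires storage that adapts to the tuples actually derived. Freedom in the firing order is not enough.

The result is asymptotic, and its constants grow quickly as $\varepsilon$ decreases. We do not know whether $N^{\varepsilon}$ can be replaced by a power of $\log N$.
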